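# Independence clustering (and nothing inside the clusters)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jointly stationary ergodic time series can be consistently partitioned into a known number of independent clusters. We show that this cannot be extended to the graph of dependences inside a cluster. If three series are known to form a Markov chain in exactly one order, no algorithm finds the middle one with an asymptotic guarantee better than 1/3. This holds even when each series is a sequence of fair coin tosses and the three together are a finitary factor of an i.i.d. process. More generally, random guessing is optimal in every family of undirected graphs or Bayesian networks that have the same unconditional independences. We also determine exactly which properties of the graph can be learned under three assumptions: known mixing rates, fair-coin marginals, and (for undirected graphs) ergodicity alone.

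## 1 Introduction

When many time series are recorded together, such as prices or brain signals, finding the groups that evolve independently is usually only the first step. One also wants to know which dependences within a group are direct and which pass through other series. The usual description is a graph whose separations are the conditional independences among the series [1, 3].

Ryabko [12] showed that the first step needs only stationarity and ergodicity, provided the number of clusters is known. In the language of graphs, his algorithm finds the connected components. It works because one can decide which of two competing independence statements holds without being able to test either of them. He proposed extending the approach to clusters joined by at most $l$ edges, and to decomposable distributions. This leads to the following question.

*The graph of $N$ jointly stationary time series is known to belong to a given family. Which of its properties can be determined from one growing sample?*

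The smallest new case is the conditional version of the 3-sample-independence problem of [12]: three series form a Markov chain in exactly one order, and the middle one has to be found. One might expect this to be solvable. The hypotheses are not nested, the number of edges is known, and for i.i.d. real-valued samples the problem does have a solution. We show that for stationary samples it has none.

The starting point is a classical example. If $\omega$ is a sequence of fair bits, then so is $(\omega_t+\omega_{t+1}\bmod 2)_t$, and the second sequence determines the first up to one bit. By showing the first sequence to some series and the second to the rest, one shares a secret bit within any chosen group. Such bits suffice to realize any graph. This particular code is easy to recognize from a sample, so we replace it by a family of codes for which no sample reveals whether the bit is really lost.

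**The main results** are as follows.

- Among undirected graphs and Bayesian networks with the same unconditional independences, no algorithm improves on random guessing. This is so even if each series is i.i.d. uniform and the joint process is a finitary factor of an i.i.d. process (Theorem 2). In particular, both extensions proposed in [12] are impossible, already for $l=1$ with two clusters, and for trees (Corollary 1).
- For such processes, a property can be learned if and only if it depends only on the unconditional independences (Theorem 3).
- Under ergodicity alone, a property of undirected graphs can be learned if and only if it agrees on any two graphs whose partitions into components are comparable (Theorem 4).
- With known mixing rates, the only obstruction is a pair of nested models with the same unconditional independences (Theorem 1). Trees can then be learned.

**Related work.** The conjecture of [12] that unconditional independence has no consistent test was proved by Yao [16]. Yao and Zhou [17] traced the obstruction to shared eigenvalues, and gave a test that is consistent in probability for all weakly mixing processes. Theorem 4 contains Yao's result as the case $N=2$. Its proof uses the phase locking of [12, 17] and, like [17], a category argument. Theorem 2 needs a different mechanism, since its processes are mixing and unconditional independence is easy to test for them.

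Testing conditional independence against its complement is hard already for i.i.d. real-valued data [13, 14]. That difficulty concerns nested hypotheses, and by Theorem 1 it does not affect the three-series problem. The negative half of Theorem 1 adapts the idea from [13] of hiding one variable in the fine digits of another. The positive half uses the topological method of [4, 8]. The results closest in spirit to Theorem 2 are that equality of two B-processes cannot be tested [11] and that entropy is the only finitely observable invariant [9]. Neither concerns conditional independence. Coding with markers, as in Section 4.1, is a standard device [6].

**Organization.** Section 2 gives the definitions and two lemmas. Section 3 treats i.i.d. samples and known mixing rates. Section 4 contains the main construction and the two characterizations for stationary samples. Section 5 lists extensions and open questions.

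## 2 Set-up and preliminaries

Let $V=\{1,\dots,N\}$, and let $\mathbf x_i=(X^i_t)_{t\ge1}$, $i\in V$, be jointly stationary real-valued series. Finite sets and other standard Borel spaces are regarded as subsets of $\mathbb R$. The statement $\mathbf x_A\perp\mathbf x_B\mid\mathbf x_C$, for disjoint $A,B,C\subseteq V$, refers to the entire series. Bits are added modulo 2.

**Models.** A *model* is an undirected graph or a directed acyclic graph (DAG) on $V$. In an undirected graph, $C$ *separates* $A$ from $B$ if every path between them meets $C$. In a DAG, it does so if there is no path between them on which every collider ($\to v\leftarrow$) is in $C$ or has a descendant in $C$, and no other vertex is in $C$. Models with the same separations are identified.

A family of random variables indexed by $V$ is *Markov* to $G$ if every separation of $G$ is a conditional independence. It is *faithful* to $G$ if the separations are exactly the conditional independences.

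The *blocks* of an undirected graph are its components. The blocks of a DAG are the sets consisting of a parentless vertex and all its descendants. Two vertices are separated by $\varnothing$ exactly when no block contains both. Conversely, the blocks are the inclusion-minimal sets of the form
$$\{i\}\cup\{j:\ j\text{ is not separated from }i\text{ by }\varnothing\}.$$
Thus the blocks carry the same information as the unconditional independences (cf. [15]). For an undirected graph they are the clusters of [12].

We use three standard facts; see [7] for the second.

- **(F1)** Combine finitely or countably many independent families, vertex by vertex. The result satisfies a conditional independence if and only if each family does.
- **(F2)** If each variable is a function of its parents in a DAG and of its own independent noise, the family is Markov to that DAG.
- **(F3)** Let $z_P$ be independent nondegenerate variables indexed by some subsets $P\subseteq V$, and let $y_i=(z_P)_{P\ni i}$. Then $y_A\perp y_B\mid y_C$ if and only if no $P$ meets both $A$ and $B$ and misses $C$.

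If $P$ ranges over the nonempty connected vertex sets of an undirected graph, the family in (F3) is faithful to that graph. If $P$ ranges over the blocks of any model, the family is Markov to that model, by (F3) or (F2). We call the latter a *block family*.

**Learning.** For a class $\mathcal H$ of process laws, $\mathcal H(G)$ denotes those that are faithful to $G$. An algorithm is any sequence of measurable, possibly randomized, functions of the first $n$ observations.

**Definition 1 (Learnability).** A function $\Psi$ on a family $\mathcal G$ of models is *learnable in* $\mathcal H$ if some algorithm almost surely outputs $\Psi(G)$ for all large $n$, whenever $G\in\mathcal G$ and the law is in $\mathcal H(G)$.

A *statistic* is a sequence $\varphi=(\varphi_n)$ of measurable $[0,1]$-valued functions of the first $n$ observations, such as the probability that an algorithm gives a certain answer. Its *guarantee* on a set $H$ of laws is
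$$v(\varphi,H)=\inf_{\rho\in H}\ \liminf_{n\to\infty}\mathbf E_\rho\varphi_n .$$

**Definition 2 (Indistinguishability).** Nonempty sets $H_1,\dots,H_r$ are *indistinguishable* if, for all statistics $\varphi^j$ and numbers $a_j<v(\varphi^j,H_j)$, there is a single law $Q$ such that $\mathbf E_Q\varphi_n^j\ge a_j$ for all $j$ and all large $n$.

For indistinguishable sets,
$$\sum_j\varphi^j_n\le s\ \text{ for all }n\quad\Longrightarrow\quad\sum_jv(\varphi^j,H_j)\le s. \tag{1}$$
So an algorithm that lists $s$ of the $r$ hypotheses cannot guarantee to include the true one with probability above $s/r$, which is what a random list achieves. In particular, two indistinguishable sets cannot be told apart consistently, even in probability.

Call a family of laws $(\rho_\theta)$ *continuous* if, for every $n$, the law of the first $n$ observations is continuous in $\theta$ in total variation.

**Lemma 1.** *Let $(\rho_\theta)$ be a continuous family on a nonempty Polish space $\Theta$. Suppose that $\rho_\theta$ is a mixture of laws in $H$ for a residual set of $\theta$.*

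*(a) If $a<v(\varphi,H)$, there are a nonempty open set $O$ and an $n_0$ such that $\mathbf E_{\rho_\theta}\varphi_n\ge a$ for all $\theta\in O$ and $n\ge n_0$.*

*(b) If, in addition, $\rho_\theta$ is a mixture of laws in $H'$ for a dense set of $\theta$, then $H$ and $H'$ are indistinguishable.*

*Proof.* The sets $\{\theta:\mathbf E_{\rho_\theta}\varphi_n\ge a\text{ for all }n\ge n_0\}$ are closed. By Fatou's lemma their union is residual, so by Baire's theorem one of them has an interior point. For (b), take $Q=\rho_\theta$ with $\theta\in O$ in the dense set, and apply Fatou's lemma to the second statistic. ∎

The next lemma is the parity construction of Geiger and Pearl [5], with each bit confined to a block.

**Lemma 2.** *For every model $G$ there are a finite set $F$, blocks $U(f)$ for $f\in F$, and spaces $\Lambda_i$ of $\mathbb F_2$-linear forms in variables $(b_f)_{f\in F}$ with the following properties. The forms in $\Lambda_i$ involve only those $b_f$ for which $i\in U(f)$. When the $b_f$ are independent fair bits, the family $y_i=(\lambda(b))_{\lambda\in\Lambda_i}$ is faithful to $G$.*

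*Proof.* By (F1), it suffices to fix $A,B$ not separated by $C$ and construct such a family that is Markov to $G$ and violates $y_A\perp y_B\mid y_C$.

In an undirected graph, give one bit to all vertices of a path from $A$ to $B$ that avoids $C$, and apply (F3).

In a DAG, take a path witnessing non-separation. At each collider outside $C$, insert a detour along a shortest directed path to $C$ and back. On the resulting walk, a visit to a vertex is a collider exactly when that vertex is in $C$. Cut the walk at its colliders into segments $1,\dots,r$. Each segment has a top visit from which all its edges point away, so the segment lies in a block $U(f)$.

Give $b_f$ to every non-collider visit of segment $f$, and give $b_f+b_{f+1}$ to the collider between segments $f$ and $f+1$. Let $\Lambda_i$ be spanned by the forms given to the visits to $i$. The bit $b_f$ is generated at the top of its segment, and every other form is computed from parents, so (F2) applies. The set $C$ holds exactly the sums $b_f+b_{f+1}$. Given these, $b_1$ is fair and determines $b_r$. Since $A$ holds $b_1$ and $B$ holds $b_r$, the independence fails. ∎

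We fix one such family for each $G$ and call it the *linear source* of $G$.

## 3 I.I.D. sampling and known mixing rates

Fix a nonnegative sequence $\alpha_k\to0$. Let $\mathcal M_\alpha$ be the class of stationary laws whose strong mixing coefficients are at most $\alpha_k$. It contains all i.i.d. laws.

**Theorem 1.** *A function $\Psi$ on $\mathcal G$ is learnable in $\mathcal M_\alpha$ if and only if $\Psi(G)=\Psi(G')$ whenever $G,G'\in\mathcal G$ have the same blocks and every separation of $G'$ is a separation of $G$. The same criterion holds for the class of i.i.d. laws.*

*Proof. Sufficiency.* Enumerate as $E_1,E_2,\dots$ the algebra of events generated by the conditions $X^i_t\le q$ with $q$ rational. Put $d(\rho,\rho')=\sum_j2^{-j}|\rho(E_j)-\rho'(E_j)|$.

Unconditional independence of two series is a $d$-closed condition. We claim that conditional dependence is a countable union of closed conditions. Let $\mathcal A_m$ be finite subalgebras of our algebra that increase and together generate $\sigma(\mathbf x_C)$. For events $E,E'$ of the algebra depending on $\mathbf x_A$ and $\mathbf x_B$ respectively, let
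$$\kappa_m(E,E')=\mathbf E\big[\operatorname{Cov}(1_E,1_{E'}\mid\mathcal A_m)^2\big].$$
This is continuous in $\rho$, also where an atom has probability zero, because each atom contributes at most its probability. By martingale convergence, $\mathbf x_A\perp\mathbf x_B\mid\mathbf x_C$ fails exactly on
$$\bigcup_{E,E',r}\ \bigcap_{m\ge r}\{\kappa_m(E,E')\ge1/r\},$$
which proves the claim.

Let $\mathcal D_G$ consist of the laws in which every pair separated by $\varnothing$ in $G$ is independent, and every non-separation of $G$ is a conditional dependence. It is a countable union of closed sets. List all these closed sets, for all $G\in\mathcal G$, as $L_1,L_2,\dots$, each labelled with its $\Psi(G)$.

Let $\hat\rho_n$ denote the empirical frequencies. The variance of each $\hat\rho_n(E_j)$ tends to zero uniformly over $\mathcal M_\alpha$. So we can fix $n_1<n_2<\cdots$ with $\mathbf E_\rho d(\hat\rho_{n_s},\rho)\le4^{-s}$ throughout the class. Almost surely, $d(\hat\rho_{n_s},\rho)\le2^{-s}$ for all large $s$.

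For $n_s\le n<n_{s+1}$, output the label of the first $L_j$ within distance $2^{-s}$ of $\hat\rho_{n_s}$, if there is one. Eventually this is the first $L_j$ that contains $\rho$. If $\rho$ is faithful to $G'$ and lies in $\mathcal D_G$, then $G$ and $G'$ are related as in the statement, so the label is correct.

*Necessity.* Let $G,G'$ be so related, and let $F'$ index the bits of the linear source of $G'$. Let $\Theta$ be the closed subset of $\ell^1$ in which every coordinate belongs to $\{0,\frac12,\frac14,\dots\}$.

One observation combines the linear source of $G$ with independent components $m=1,2,\dots$. In component $m$, each $f\in F'$ has a uniform variable $W_{m,f}\in[0,1)$, shown to all of $U(f)$. Each vertex also sees its value in the linear source of $G'$, evaluated at the following bits. If $\theta_m=0$, they are fresh fair bits. Otherwise
$$b_f=\xi_{m,f}\big(\lfloor W_{m,f}/\theta_m\rfloor\big),$$
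where the $\xi_{m,f}$ are tables of independent fair bits, drawn once for all time. Given the tables, the observations are i.i.d. Let $\rho_\theta$ be the law averaged over the tables.

Unless a table entry is read twice, the bits read are fresh. So $n$ observations of component $m$ are within $|F'|n^2\theta_m$ in total variation of their law for $\theta_m=0$. Distinct coordinate values satisfy $\theta_m+\theta'_m\le3|\theta_m-\theta_m'|$, and hence the family is continuous.

Given the tables, a component with $\theta_m>0$ carries the same information as a block family. By (F1), the law given the tables is faithful to $G$ if all $\theta_m$ are positive, and to $G'$ otherwise. The first set of parameters is residual and the second is dense. Lemma 1(b) applies. ∎

For undirected graphs, the separations are nested exactly when the edge sets are. So with known rates, a tree, or any graph with a known number of edges, can be learned.

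## 4 Stationary sampling

We now drop the rates. Let $\mathcal E$ be the class of jointly stationary ergodic laws. Let $\mathcal C$ be the class of laws with the following two properties.

- Each series is i.i.d. uniform on $\{0,1\}^r$, where $r\ge1$ may depend on the series.
- The joint process is a *finitary factor* of a finite-valued i.i.d. process. That is, it is obtained by a time-invariant rule that almost surely reads finitely many symbols to produce each observation.

Laws in $\mathcal C$ are B-processes. In particular they are mixing, and $\mathcal C\subset\mathcal E$.

### 4.1 Preliminaries: losing one bit of a coin sequence

Let $\omega=(\omega_t)_{t\ge1}$ be independent fair bits. Null sets are ignored throughout.

**Sites.** Call $t$ a *site* if the run of ones starting at $t+1$ has odd length. Equivalently,
$$t\text{ is a site}\iff t+1\text{ is not a site and }\omega_{t+1}=1. \tag{2}$$
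For a sequence with infinitely many zeros, this recursion has a unique solution. It never uses the bit at a site. Infinitely many zeros of $\omega$ are not at sites, namely the first zero of each occurrence of $00$. Therefore *overwriting the bits at sites, in any way, does not change the set of sites*.

The *label* of a site is its distance to the next site. Whether $t$ is a site, and its label, are determined by finitely many bits after $t$. The word $010^a010$ produces the label $a+2$, so every label $2,3,\dots$ occurs infinitely often.

**Channels.** Given a countable set of *channels*, assign distinct labels to all pairs $(c,h)$, where $c$ is a channel and $h\ge0$ is an integer. A site with that label belongs to channel $c$ and has *height* $h$. The *skeleton* of $\omega$ consists of the set of sites and the bits at all positions outside the channels.

*Given the skeleton, the bits in the channels are independent and fair.* Indeed, for each $t$, flipping $\omega_t$ whenever $t$ belongs to a channel preserves both the law of $\omega$ and the skeleton.

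**The code.** Fix a channel, a set $K$ of positive integers and a bit $\xi$. Let $t$ be a site of the channel, of height $h$. If $K$ has an element greater than $h$, let $k$ be the least one. The *parent* $p(t)$ is then the first later site of the channel with height at least $k$. If there is no such element, $t$ is a *root*. Put
$$D_t=\begin{cases}\omega_t+\omega_{p(t)},&t\text{ has a parent},\\ \omega_t+\xi,&t\text{ is a root}.\end{cases}\tag{3}$$

**Lemma 3.** *Fix $K$, $\xi$ and the skeleton. If $K$ is finite, then $(D_t)$ determines all bits of the channel. If $K$ is infinite, then $(D_t)$ and $(\omega_t+b)$ determine each other, where $t$ ranges over the channel and $b$ is the bit at its first site.*

*Proof.* Each step to a parent raises the height to or beyond a new element of $K$. If $K$ is finite, every chain of parents therefore ends at a root, and summing (3) along the chain from $t$ gives $\omega_t+\xi$.

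If $K$ is infinite, there are no roots, so $(\omega_t+b)$ determines $(D_t)$. For the converse, take sites $t<t'$ of the channel. Choose $k\in K$ greater than all heights of the channel in $[t,t']$, and let $s$ be its first site after $t'$ with height at least $k$. Every site $u\in[t,s)$ of the channel has height below $k$, so $u<p(u)\le s$. Hence the chains from $t$ and $t'$ both reach $s$. Summing (3) along both gives $\omega_t+\omega_{t'}$. ∎

A finite $K$ with a random $\xi$ can be imitated for any length of time by an infinite $K$. If the next element of $K$ is large, all the former roots in the sample share one distant parent, whose bit plays the role of $\xi$. This is made precise in Lemma 5.

### 4.2 Impossibility results

**Theorem 2.** *Let $\mathcal G$ be any family of models with the same blocks. Then the sets $\mathcal C(G)$, $G\in\mathcal G$, are indistinguishable. This remains true if each $X^i_t$ is required to consist of exactly one bit for each block containing $i$.*

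For undirected graphs, then, each series is a sequence of fair coin tosses. We first construct the processes and establish two lemmas about them.

**The construction.** For each $G\in\mathcal G$ take its linear source, with bits indexed by $F_G$. Put a basis of each $\Lambda_i$ in reduced echelon form. The basis has one form
$$b_f+\sum_{g\in R(i,f)}b_g \tag{4}$$
for each *pivot* $f$ of $\Lambda_i$, and the sets $R(i,f)$ contain no pivots of $\Lambda_i$.

Take independent fair sequences $\omega^U$, one for each block $U$. A *gadget* is a pair $\gamma=(G,m)$ with $G\in\mathcal G$ and $m\ge1$. For each $f\in F_G$ it has a channel $(\gamma,f)$, placed in the sequence $\omega^{U(f)}$. The labels of all channels are fixed once and for all. The parameters are a set $K_\gamma$ of positive integers for each gadget and a bit $\xi_c$ for each channel. Write $\theta=(K_\gamma)$ and $\xi=(\xi_c)$.

The series $\mathbf x_i$ has one coordinate for each block $U\ni i$. This coordinate is a copy of $\omega^U$ in which the bit at each site $t$ of each channel $(\gamma,f)$ is overwritten, using the linear source of the model of $\gamma$:

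- If $f$ is not a pivot of $\Lambda_i$, write $D_t$, computed from (3) with $K_\gamma$ and $\xi_{(\gamma,f)}$.
- If $f$ is a pivot of $\Lambda_i$, write
$$\omega^U_t+\sum_{g\in R(i,f)}\omega^{U(g)}_{t_g}, \tag{5}$$
where $t_g$ is the first site of channel $(\gamma,g)$ strictly after $t$.

Denote the joint law by $\rho_{\theta,\xi}$. Let $\rho_\theta$ be its average over independent fair bits $\xi_c$.

**Lemma 4.** *Every $\rho_{\theta,\xi}$ belongs to $\mathcal C$. If $K_\gamma$ is infinite for exactly one gadget $\gamma=(G,m)$, then $\rho_{\theta,\xi}$ is faithful to $G$.*

*Proof.* The rule is time-invariant and reads finitely many bits for each observation.

Each bit written in $\mathbf x_i$ is the original bit plus a function of the skeletons and of strictly later bits. Condition on the skeletons and on all bits after time $n$. The map from the original to the written channel bits of $\mathbf x_i$ up to time $n$ is then triangular and bijective. So the written bits are independent and fair given the skeletons, and $\mathbf x_i$ has the same law as $(\omega^U)_{U\ni i}$. This proves the first assertion.

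For the second, let $b_f$ be the original bit at the first site of channel $(\gamma,f)$. Obtain $z_U$ from $\omega^U$ by adding $b_f$ to all bits of channel $(\gamma,f)$, for each $f$ with $U(f)=U$. Channel bits are independent and fair given the skeletons. Hence the $b_f$ are fair, and all the $b_f$ and $z_U$ are mutually independent. Let $y$ be the linear source of $G$ evaluated at $b$. We claim that
$$\sigma(\mathbf x_i)=\sigma\big((z_U)_{U\ni i},\ y_i\big). \tag{6}$$

Overwriting preserves sites, so both sides determine the skeletons of $\omega^U$ for $U\ni i$. It remains to compare the channel bits, one gadget at a time. By Lemma 2, every channel used in (5) lies in a sequence that is a coordinate of $\mathbf x_i$.

For a gadget other than $\gamma$, Lemma 3 recovers the original bits of the non-pivot channels. Subtracting them in (5) recovers those of the pivot channels. So the written and original bits of that gadget determine each other.

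For $\gamma$, Lemma 3 says that a non-pivot channel carries exactly the corresponding bits of $z$. In a pivot channel $f$, the bit (5) equals
$$(z_U)_t+\sum_{g\in R(i,f)}(z_{U(g)})_{t_g}+\lambda(b),$$
where $\lambda$ is the form (4). The middle term is known from the non-pivot channels, and $(z_U)_t=0$ at the first site of the channel. So the pivot channel adds exactly $\lambda(b)$ and its own bits of $z_U$. This proves (6).

By (6), the series are equivalent to the combination of a block family with an independent family that is faithful to $G$. Now apply (F1). ∎

**Lemma 5.** *Give each $K_\gamma$ the topology of $\{0,1\}^{\mathbb N}$, and give $\theta$ the product topology. Then the family $(\rho_\theta)$ is continuous.*

*Proof.* Fix $\theta$, $n$ and $\varepsilon>0$, and enumerate the gadgets. Call a channel site *consulted* if it is at a time $t\le n$, or if it is the site $p(t)$ or $t_g$ used under $\theta$ for such a site. The consulted sites form a finite set determined by the skeletons. Choose $M$ so that, with probability at least $1-\varepsilon$, they all belong to the first $M$ gadgets and have height below $M$. Condition on skeletons for which this holds.

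Let $\theta'$ satisfy $K'_\gamma\cap[1,M)=K_\gamma\cap[1,M)$ for the first $M$ gadgets. The sites $t_g$ do not depend on the parameter. A site $t\le n$ that has a parent under $\theta$ uses some $k<M$, since its parent is consulted. It therefore has the same parent under $\theta'$.

Now consider the sites $t\le n$ of a channel $c=(\gamma,f)$ that are roots under $\theta$. If $K_\gamma'$ has no element $\ge M$, they remain roots. Otherwise let $k$ be its least such element. No channel site up to time $n$ has height $\ge M$. So all these former roots acquire the same parent, namely the first site of $c$ with height at least $k$. That site is not consulted.

Thus the first $n$ observations under $\theta'$ are the same function of the consulted bits and of $\xi$ as under $\theta$, except that some $\xi_c$ are replaced by distinct unconsulted channel bits. These are also fair and independent of everything else used. The conditional laws coincide, so the total variation distance is at most $\varepsilon$. ∎

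*Proof of Theorem 2.* Fix statistics $\varphi^G$ and numbers $a_G<v(\varphi^G,\mathcal C(G))$. A *cylinder* is a set of parameters obtained by prescribing finite sets $K_\gamma$ for finitely many gadgets, and letting all other $K_\gamma$ be arbitrary finite sets.

We claim that, for each $G\in\mathcal G$, every cylinder contains a cylinder on which
$$\mathbf E_{\rho_\theta}\varphi^G_n\ge a_G\quad\text{for all }n\ge n_G, \tag{7}$$
for some $n_G$.

Choose a gadget $\gamma=(G,m)$ that the given cylinder does not prescribe. Enlarge the cylinder to a space $\Theta$ by allowing this one set $K_\gamma$ to be infinite. Give $K_\gamma$ the topology of $\{0,1\}^{\mathbb N}$. Give every other free coordinate the discrete topology on the countable collection of finite sets. The product $\Theta$ is Polish, and $(\rho_\theta)$ is continuous on it by Lemma 5.

The parameters with $K_\gamma$ infinite are residual in $\Theta$. For them, Lemma 4 shows that $\rho_\theta$ is a mixture of laws in $\mathcal C(G)$. By Lemma 1(a), inequality (7) holds on a basic open set. Such a set prescribes $K_\gamma\cap[1,M)$ for some $M$, and finitely many other coordinates. Requiring also that $K_\gamma\subseteq[1,M)$ gives a cylinder inside the original one. This proves the claim.

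Apply the claim successively to the finitely many $G\in\mathcal G$. For any $\theta$ in the last cylinder, $Q=\rho_\theta$ satisfies Definition 2. All laws used have the alphabets required in the statement. ∎

**Corollary 1.** *Consider laws in $\mathcal C$ in which each series is a sequence of fair coin tosses.*

*(i) Suppose three series are faithful to a path. No algorithm guarantees to find the middle one with asymptotic probability above $1/3$.*

*(ii) Suppose the series are faithful to a tree. No algorithm that lists $s$ trees guarantees to include the true one with asymptotic probability above $s/N^{N-2}$. Thus not even one tree can be consistently ruled out.*

*(iii) Let $l\ge1$ and let $N\ge2l+4$ be even. Suppose the series are faithful to a graph made of two cliques of size $N/2$ joined by one edge. No algorithm finds the unique cut with at most $l$ edges with a better guarantee than a random balanced split.*

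*Proof.* All these graphs are connected, so they have the single block $V$. Apply Theorem 2 and (1), taking one graph for each balanced split in (iii). The cut there is unique because splitting a clique cuts at least $N/2-1>l$ edges. ∎

**Remark 1 (Strength of the dependence).** For a connected undirected graph and $C\ne\varnothing$, equation (6) gives $I(\mathbf x_A;\mathbf x_B\mid\mathbf x_C)=I(y_A;y_B\mid y_C)$, which is an integer number of bits. So requiring every conditional dependence to carry at least one bit does not help. The conditional information *rates* in these examples are zero, and for finite alphabets something of this kind is necessary. If the rates vanished only at separations, comparing their consistent estimates would solve (i), in the manner of Chow and Liu [2].

### 4.3 What can be learned

**Theorem 3.** *A function $\Psi$ on a family of models is learnable in $\mathcal C$ if and only if it depends only on the blocks.*

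*Proof.* Necessity follows from Theorem 2. For sufficiency we need only decide which pairs $\mathbf x_i,\mathbf x_j$ are independent. For words $u,w$ of length $m$, let $p_u$ be the known probability of $u$ under the law of $\mathbf x_i$, and put
$$\Delta_n(u,w)=\frac1n\sum_{t=1}^{n-m+1}\big(1\{X^i_{t..t+m-1}=u\}-p_u\big)\,1\{X^j_{t..t+m-1}=w\}.$$
Declare dependence if $|\Delta_n(u,w)|>n^{-1/4}$ for some words of length $m\le\log n$.

Under independence, condition on $\mathbf x_j$. Then $\Delta_n$ has mean zero, and changing one $X^i_t$ changes it by at most $m/n$. McDiarmid's inequality bounds the probability of exceeding the threshold by $2\exp(-2\sqrt n/m^2)$. There are polynomially many pairs of words, so almost surely only finitely many errors occur. Under dependence, some $\Delta_n(u,w)$ has a nonzero limit by the ergodic theorem. ∎

In $\mathcal C$, therefore, the clusters and their number can be found, and nothing else about the graph can. Under ergodicity alone, part of the information about the clusters is lost as well.

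**Theorem 4.** *A function $\Psi$ on a family $\mathcal G$ of undirected graphs is learnable in $\mathcal E$ if and only if $\Psi(G)=\Psi(G')$ whenever $G,G'\in\mathcal G$ and each component of $G$ lies in a component of $G'$. For every such pair, $\mathcal E(G)$ and $\mathcal E(G')$ are indistinguishable, even with finite alphabets.*

*Proof. Sufficiency.* The sum-information of several groups of series vanishes exactly when the groups are mutually independent, and its empirical estimate converges almost surely under every law in $\mathcal E$ [12, Lemmas 1 and 2]. Choose the graph in $\mathcal G$ whose components have the least estimated sum-information, and output its value of $\Psi$. Eventually its components are mutually independent. They are then unions of true components, so the output is correct.

*Necessity.* Let $\mathcal P$ and $\mathcal P'$ be the families of nonempty connected vertex sets of $G$ and $G'$. Let $\Theta$ be the compact metrizable space of tuples $(\mu_P)_{P\in\mathcal P}$ of stationary binary laws, with the weak topology. Draw independent $z_P\sim\mu_P$ and put $\mathbf x_i=(z_P)_{P\ni i}$. This defines a continuous family.

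Ergodic laws form a $G_\delta$ set [10], and nondegeneracy of every $z_P$ is an open condition. Both conditions hold when the $\mu_P$ are finite-order Markov chains with positive transition probabilities, and such tuples are dense. By (F3), $\rho_\theta\in\mathcal E(G)$ for a residual set of $\theta$.

Next, every neighbourhood of a stationary binary law contains a periodic law of least period $q$, for every large $q$. To see this, take the first $q$ symbols of a typical sequence of a nearby ergodic law, and repeat them with a uniform phase. Flipping the last symbol, if necessary, makes the least period $q$. Indeed, a word $w$ with a smaller cyclic period satisfies $\sum_tw_te^{2\pi\mathrm it/q}=0$, and this cannot hold both before and after the flip.

Choose distinct large primes $q_{P'}$ for $P'\in\mathcal P'$, and let $\mu_P$ be periodic with least period
$$\prod_{P'\in\mathcal P':\,P'\supseteq P}q_{P'}.$$
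The product is nonempty because $P$ lies in a component of $G'$. So such parameters are dense in $\Theta$.

For such a parameter, $\rho_\theta$ is a mixture of the ergodic laws obtained by fixing all phases and then shifting them by one uniform $T$ modulo $\prod_{P'}q_{P'}$. Under each of these laws,
$$\sigma(\mathbf x_i)=\sigma\big(T\bmod q_{P'}:\ P'\ni i\big).$$
This is because $z_{\{i\}}$ has least period $\prod_{P'\ni i}q_{P'}$, and the period of every $z_P$ with $P\ni i$ divides that number. The residues of $T$ are independent by the Chinese remainder theorem. By (F3), each of these laws is faithful to $G'$, and Lemma 1(b) applies. ∎

Distinct partitions with the same number of parts are incomparable, which is why the clusters can be found when their number is known. Theorem 4 shows that minimizing the sum-information of [12] over the candidate partitions already learns everything that can be learned about an undirected graph under ergodic sampling.

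## 5 Generalizations, future work

**Two-sided series.** Conditional independence of time series is often defined with time running over $\mathbb Z$. All the proofs apply to that definition as well. In Lemmas 3 and 4, the first site of a channel is replaced by its first site after time 0.

**Which series is the copy?** The proof of Theorem 2 applies to any property that can be read from (6). Take $N=2$, one block, and one bit held by just one of the two vertices. One obtains two fair-coin sequences, one of which is a two-to-one function of the other. No algorithm guarantees to say which is which with asymptotic probability above $1/2$.

**Bayesian networks under ergodicity alone.** Theorem 2 is also a lower bound in $\mathcal E$, but the characterization in Theorem 4 is proved only for undirected graphs. The blocks of a DAG can overlap, so inclusion between the sets of dependent pairs no longer implies inclusion between blocks. We do not know the right criterion.

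**Beyond graphs.** General conditional independence structures need not have linear sources. It remains open whether any two realizable structures with the same unconditional independences are indistinguishable.
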